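\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{geometry}

\newtheorem{teo}{Theorem}
\newtheorem{lema}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{defi}[teo]{Definition}
\newtheorem{ej}[teo]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}

\title{The exact range of the Goldman--Tucker theorem\\ for multifold conic optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

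\begin{document}
\maketitle

\begin{abstract}
For programs over products of second-order and semidefinite cones, the failure of strict complementarity is recorded by the set $T$ of the complementarity partition. We determine all constraint matrices for which $T$ is empty for every right-hand side and objective that make the primal and dual problems strictly feasible. Such a matrix is assembled from a linear program, whose variables may be carried by larger blocks, and from pieces with one or two blocks that come from involutions of the cone and their degenerate forms. For any other matrix, strict complementarity fails for some strictly feasible data, with a rank defect of exactly one. For a single linear matrix inequality with a bounded feasible set, four families remain. We also give the classification when only strong duality is assumed.
\end{abstract}

\section{Introduction}

The optimal partition of a linear program has only two sets. By the Goldman--Tucker theorem \cite{GT}, if $\min\{c^\top x;\ Ax\ge b\}$ has a solution, then there is an optimal primal-dual pair in which every constraint has either a positive slack or a positive multiplier. Nothing is required of $A$, $b$ or $c$, so the theorem can be used before the problem is solved.

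When the inequalities are replaced by inclusions $A^jx-b^j\in K_j$ in convex cones, more sets are needed. Bonnans and Ram\'irez \cite{BR} divide the indices into four sets $(B,N,R,T)$, where $T$ collects the blocks in which no optimal pair is strictly complementary. Pe\~na and Roshchina \cite{PR} use six sets for homogeneous systems, and Ram\'irez and Roshchina \cite{RR} combine the two partitions and study their behaviour under reformulation. Much depends on whether $T$ is empty. For instance, this decides whether the central path of a semidefinite program is analytic at its endpoint \cite{GS,Halicka}.

Our goal is to find out how far the Goldman--Tucker theorem extends: for which matrices $A$ is $T$ empty \emph{for all} $b$ and $c$? The question is of the same kind as the one answered by total unimodularity in integer programming.

Earlier work treats generic data, single instances or particular families. Strict complementarity holds generically \cite{AHO,PT}. Instances without it can be generated by choosing $A$ together with $b$ and $c$ \cite{WW}, and Pataki \cite{Pataki26} has given a normal form for every such semidefinite instance. De Carli Silva and Tun\c{c}el \cite{CST} study the objectives for which it fails over the elliptope. Closest in spirit are the characterization in \cite{PatakiBad} of the semidefinite systems whose duals behave well for all objectives, and the link in \cite{TW} between the homogeneous partition and duality gaps. We know of no earlier classification for strict complementarity, even with one semidefinite block.

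We give the classification for all products of half-lines, Lorentz cones and real positive semidefinite cones. As an illustration, consider one inequality $\sum_i x_iA_i\succeq b$ in which the $A_i$ have no common kernel and no nonzero semidefinite combination. All its strictly feasible instances are strictly complementary if and only if the span of the $A_i$ is, up to congruence, a line, the space of traceless matrices, or one of the spaces
\begin{equation}\label{eq:list}
\left\{\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}\,\middle|\,X\in\R^{k\times l}\right\},\qquad
\left\{\begin{pmatrix}X&Y\\Y&-X\end{pmatrix}\,\middle|\,X,Y\in\Sym^k\right\}.
\end{equation}
These problems can be solved by spectral decompositions, so their presence is to be expected. The main point is that there are no others. The proof borrows bases, circuits and pivots from linear programming, and starts from a conic form of Minty's painting lemma \cite{Minty}.

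We state the classification as Theorem~\ref{thm:main} in Section~\ref{sec:main} and prove sufficiency in Section~\ref{sec:suff}. Circuits are studied in Section~\ref{sec:circ} and used to prove necessity in Section~\ref{sec:nec}. In Section~\ref{sec:var} we specialize to bounded problems (Corollary~\ref{cor:bounded}), and replace strict feasibility by the strong duality assumption of \cite{RR} (Theorem~\ref{thm:strong}).

Throughout, $a\odot b=ab^\top+ba^\top$. For subspaces $V,W$, we write $V\odot W$ for the span of the $a\odot b$ with $a\in V$, $b\in W$, and $\Sym(V)=V\odot V$. The subscript $\Cx$ denotes complexification, and orthogonality in $\Cx^q$ refers to the bilinear form $a^\top b$.

\section{Partitions and the Goldman--Tucker property}\label{sec:main}

Let $J=\{1,\dots,r\}$ and $K=K_1\times\dots\times K_r\subset\E=\E_1\times\dots\times\E_r$. Each $j\in J$ is either a \emph{matrix block}, with $K_j=\Sym^q_+$ and $q=q_j\ge1$, or a \emph{Lorentz block}, with $K_j$ a Lorentz cone of dimension at least four. Smaller Lorentz cones are isomorphic to $\Sym^1_+$, $\Sym^1_+\times\Sym^1_+$ or $\Sym^2_+$. We view $\E_j$ as a subspace of $\E$ and write $z_j$ for the $j$-th component of $z\in\E$. For a linear map $A=(A^1;\dots;A^r):\R^n\to\E$ consider
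\begin{align}
&\min\ \{c^\top x;\ \ s=Ax-b\in K\},\tag{P}\\
&\max\ \{\ip by;\ \ A^\top y=c,\ y\in K\}.\tag{D}
\end{align}
Put $\cL=\im A$ and $\cM=\ker A^\top=\cL^\perp$. The slacks $s$ range over a translate of $\cL$ and the multipliers $y$ over a translate of $\cM$, so the two subspaces play interchangeable roles.

We describe faces by idempotents (see \cite{FK}). In a matrix block these are the orthogonal projection matrices. In a Lorentz block they are $0$, the vectors $\frac12(1,\xi)$ with $\|\xi\|=1$, and $(1,0)$, of ranks $0$, $1$ and $2$. An idempotent of $\E$ is a tuple of these, and $e$ is the one of full rank. A \emph{point} is an idempotent of rank one, so it lies in a single block. We scale the inner product on Lorentz blocks so that points have norm one.

Let $K(p)$ be the face generated by an idempotent $p$, let $\E(p)$ be its span, and let $Q_p$ be the orthogonal projection onto $\E(p)$. We write $p\le p'$ if $p\in K(p')$, and
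\[
\cL(p)=\cL\cap\E(p),\qquad \cM(p)=\cM\cap\E(p).
\]
The \emph{support} of $z$ is the least $p$ with $z\in\E(p)$, and the rank of $z$ is that of its support. A \emph{flag} is a decomposition of $e$ into a sum of idempotents. For a flag $e=p+g+d$,
\begin{equation}\label{eq:pair}
\ip zw=\ip{Q_gz}{Q_gw}\qquad\forall z\in\E(p+g),\ w\in\E(d+g).
\end{equation}
If also $s\in\ri K(p)$ and $Q_gz\in\ri K(g)$, then $s+\tau z\in\ri K(p+g)$ for small $\tau>0$, by a Schur complement.

Suppose that \emph{strong duality} holds, that is, (P) and (D) have solutions and equal values. This is so when both are strictly feasible. A pair $(s,y)$ in the relative interior of the optimal set has the largest possible supports $p$ and $d$, and the set $T$ of \cite{BR} is
\[
T=\{j\in J\,|\,p_j+d_j\ne e_j\}.
\]
We say that $A$ has the \emph{Goldman--Tucker property} if $T=\emptyset$ for all $(b,c)$ such that (P) and (D) are strictly feasible. Two constructions produce this property.

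\begin{defi}\label{def:sym}
A set of one or two blocks is \emph{symmetric} if, possibly after exchanging $\cL$ and $\cM$, it is of one of the following kinds.
\begin{itemize}
\item[\rm(S1)] One matrix block, with subspaces $V_1,V_2\subset\Cx^q$ that are both defined over $\R$ or are conjugate to each other, such that
\[
V_1\odot V_2\subset\cL_\Cx,\qquad \Sym(V_1^\perp)+\Sym(V_2^\perp)\subset\cM_\Cx .
\]
\item[\rm(S2)] Two matrix blocks $i,j$, with a subspace $G\subset\R^{q_i}\times\R^{q_j}$ such that
\[
(xx^\top,yy^\top)\in\cL\quad\forall(x,y)\in G,\qquad
(aa^\top,-bb^\top)\in\cM\quad\forall(a,b)\in G^\perp .
\]
\item[\rm(S3)] One Lorentz block $j$, such that either $\E_j=(\cL\cap\E_j)+(\cM\cap\E_j)$, or each of $\cL$ and $\cM$ contains a point of $K_j$.
\item[\rm(S4)] Two Lorentz blocks $i,j$, with a linear isomorphism $\Psi$ of $K_i$ onto $K_j$ such that $(z,\Psi z)\in\cL$ and $(-\Psi^\top w,w)\in\cM$ for all $z\in\E_i$, $w\in\E_j$.
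\end{itemize}
\end{defi}

The second construction lets a whole block act as one scalar variable. In a matrix block choose a subspace $V\subset\R^q$ and a nonzero $Z\in\Sym(V)$, and set
\[
\cF=\Sym(V),\qquad \cG^0=V^\perp\odot(V^\perp+\im Z).
\]
In a Lorentz block choose a nonzero $Z\in\E_j$, and set $\cF=\E_j$, $\cG^0=\{0\}$. In both cases let $\cF^0=\cF\cap Z^\perp$ and $\cG=\R Z+\cG^0$. The \emph{value} of $X\in\cF$ is $\nu(X)=\ip XZ$, and the value of $Y\in\lambda Z+\cG^0$ is $\nu(Y)=\lambda$. Thus $\ip XY=\nu(X)\nu(Y)$. A \emph{port} $(\cP_j,\cD_j)$ is one of the ordered pairs $(\cF,\cG)$, $(\cG,\cF)$. It is \emph{compatible} if the elements of value zero in $\cP_j$ belong to $\cL$, and those in $\cD_j$ belong to $\cM$.

\begin{defi}\label{def:poly}
A set $I\subset J$, possibly empty, is \emph{polyhedral} if there are ports $(\cP_j,\cD_j)$, $j\in I$, and a subspace $\Lambda\subset\R^I$ such that, taking values blockwise,
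\[
\Big\{z\in\prod_{j\in I}\cP_j\,\Big|\,\nu(z)\in\Lambda\Big\}\subset\cL,\qquad
\Big\{w\in\prod_{j\in I}\cD_j\,\Big|\,\nu(w)\in\Lambda^\perp\Big\}\subset\cM .
\]
\end{defi}

\begin{teo}\label{thm:main}
The following statements are equivalent.
\begin{itemize}
\item[\rm(i)] $A$ has the Goldman--Tucker property.
\item[\rm(ii)] For every flag $e=p+t+d$ such that $t$ is a point and $\cL\cap K(p)=\cM\cap K(d)=\{0\}$, either $t\not\perp\cL(p+t)$ or $t\not\perp\cM(d+t)$.
\item[\rm(iii)] $J$ is a disjoint union of symmetric sets and one polyhedral set.
\end{itemize}
If they fail, there are strictly feasible data for which the maximal supports of the primal and dual solutions add up to $e$ minus a point.
\end{teo}

\begin{ej}\rm
For a linear program, $J$ is polyhedral with $\Lambda=\cL$. It stays polyhedral if we include matrix constraints $(a^\top x)Z\succeq b$, or semidefinite variables that enter the other constraints only through their traces. The spaces \eqref{eq:list} are of kind (S1), and the pair of constraints $b^1\preceq X\preceq b^2$ is of kind (S2). The definitions use inclusions because some further coupling is harmless: if both $\cL$ and $\cM$ contain a point of each of several Lorentz blocks, the remaining coordinates of these blocks may be linked arbitrarily.
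\end{ej}

\begin{proof}[Proof of {\rm(i)}$\Rightarrow${\rm(ii)} and of the last assertion]
Let $e=p+t+d$ violate (ii), and take $b=-p$, $c=A^\top d$. The pair $(p,d)$ is feasible and complementary, hence optimal. Any optimal slack lies in $K(p+t)$ and in $p+\cL(p+t)$. It is therefore orthogonal to $t$, and lies in $K(p)$. Likewise every dual solution lies in $K(d)$.

If (P) were not strictly feasible, separation would give a nonzero $w\in\cM\cap K$ with $w\perp p$. Then $w\in\cM(d+t)$, so $w\perp t$ and $w\in\cM\cap K(d)$, a contradiction. The same argument applies to (D).
\end{proof}

\section{Symmetric and polyhedral problems}\label{sec:suff}

The next result contains the implication (iii)$\Rightarrow$(i). We call $Z\in\E_j$ semidefinite if $Z\in K_j\cup-K_j$, and indefinite otherwise.

\begin{prop}\label{prop:suff}
Assume {\rm(iii)} and strong duality. If {\rm(P)} and {\rm(D)} are strictly feasible, or if the elements $Z$ of all ports are semidefinite, then $T=\emptyset$.
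\end{prop}

\begin{proof}
Let $(s,y)$ be an optimal pair with maximal supports $p,d$, and let $g=e-p-d$. Call $z$ \emph{primal improving} if $s+\tau z\in K(p+g)\setminus K(p)$ for small $\tau>0$, and define \emph{dual improving} likewise. By maximality, $\cL$ contains no primal improving element and $\cM$ no dual improving one. We derive a contradiction from $g\neq0$. In a matrix block, $P$ and $D$ denote the ranges of $p$ and $d$, and $h$ is a nonzero vector in the range of $g$.

\emph{Kind} (S1). Let $V_1,V_2$ be real. If both meet $h+P$, at $v_1$ and $v_2$, then $v_1\odot v_2\in\cL$ is improving. Otherwise some $V_i^\perp\cap P^\perp$ contains a vector $a\not\perp h$, and $aa^\top\in\cM$ is improving.

Let $V_1,V_2$ be conjugate. If $V_1^\perp$ meets $h+D_\Cx$ at $a$, then $\mathrm{Re}(aa^\top)\in\cM$ is improving. Otherwise $V_1\cap D_\Cx^\perp$ contains a vector $v\not\perp h$, and $v\odot\bar v\in\cL$ is improving.

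\emph{Kind} (S2). If $G^\perp$ meets $h+D_i\times D_j$ at $(a,b)$, then one of $\pm(aa^\top,-bb^\top)\in\cM$ is improving. Otherwise $G$ contains a vector orthogonal to $D_i\times D_j$ but not to $h$, and the associated element of $\cL$ is improving.

\emph{Kind} (S3). If $g_j\ne0$, we may assume by symmetry that $d_j=0$. Consider the first alternative. If $g_j=e_j$, one of the complementary subspaces $\cL\cap\E_j$, $\cM\cap\E_j$ meets $K_j\setminus\{0\}$. If $g_j$ is a point, then $g_j\not\perp\cL\cap\E_j$ or $g_j\in\cM$. Each case gives an improving element. In the second alternative $v\in\cL$ and $e_j-v\in\cM$ for a point $v$. Either $v$ is improving, or $g_j=e_j-v$ is.

\emph{Kind} (S4). Isomorphisms of blocks preserve $T$, so let $\Psi$ be the identity, and let $t\le g_i$ be a point. Let $f$ be the largest idempotent orthogonal to $d_i$ and $d_j$. If $f\not\perp t$, then $(f,f)\in\cL$ is improving. Otherwise there is a point $v\le d_j$ with $v\le d_i+t$ and $v\not\perp t$: take $v=t$ if $d_i=0$, and any point $v\le d_j$ other than $d_i$ if $d_i\neq0$. Then $(v,-v)\in\cM$ is improving.

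\emph{The polyhedral set.} We claim that each $j\in I$ satisfies one of the following.
\begin{itemize}
\item[(a)] $g_j=0$, and $\cD_j\cap\E(d_j)$ contains an element of value one.
\item[(b)] $g_j=0$, and $\cP_j\cap\E(p_j)$ contains an element of value one.
\item[(c)] $\cP_j$ contains a primal improving element and $\cD_j$ a dual improving one, with the same value $\epsilon_j=\pm1$.
\end{itemize}
By symmetry let $(\cP_j,\cD_j)=(\cG,\cF)$. In a matrix block put $U=V\cap P^\perp$ and $U_0=V\cap D$. Since $\Sym(V^\perp)\subset\cL$ has no improving element, $V^\perp\cap D^\perp\subset P$. Hence $P^\perp=U+D$, and $U\ne U_0$ exactly when $g_j\ne0$. If $a\in U$ and $a^\top Za=0$, then $aa^\top\in\cM$, so $a\in U_0$. Moreover, $aa^\top$ is then orthogonal to every feasible slack, so $a=0$ if (P) is strictly feasible.

Suppose that $a_0^\top Za_0\ne0$ for some $a_0\in U_0$. Any $a\in U\setminus U_0$ would give an improving element $aa^\top-\lambda a_0a_0^\top\in\cF^0$. Thus (a) holds.

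Otherwise the form $Z$ vanishes on $U_0$, and either hypothesis of the proposition gives $ZU_0=\{0\}$. Thus $\im Z\subset V^\perp+D^\perp$. There is then a linear map $H$ into $V^\perp$ such that $Z'=(\mathrm{Id}+H)Z(\mathrm{Id}+H)^\top$ lies in $\Sym(D^\perp)$. This element of $\cG$ has value one, so (b) holds if $g_j=0$. If $g_j\ne0$, the form induced by $Z'$ on $P^\perp/D\cong U/U_0$ is the one induced by $Z$, and it vanishes only at zero. It is therefore definite, of some sign $\epsilon_j$. Then (c) holds with $\epsilon_jZ'$ and a positive multiple of $aa^\top$, $a\in U\setminus U_0$.

In a Lorentz block the same argument applies with points in place of the $aa^\top$. We get (a) if $Q_{d_j}Z\ne0$. Otherwise $Z\in\E(p_j+g_j)$, and we take $Z'=Z$. This proves the claim.

Assume that some index satisfies (c). Take the vectors of $\Lambda$ that vanish on the indices of class (a), and the vectors of $\Lambda^\perp$ that vanish on those of class (b). Their projections onto the indices of class (c) are orthogonal complements. So one of the two projections contains a nonzero $\lambda$ with all $\epsilon_j\lambda_j\ge0$. Lifting the corresponding vector by the elements in (a)--(c), we obtain an improving element of $\cL$ or $\cM$.
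\end{proof}

\section{Bases, circuits and pivots}\label{sec:circ}

In this section and the next we make the following assumption.

\medskip
{\bf Standing assumption}: \emph{condition {\rm(ii)} of Theorem~\ref{thm:main} holds.}
\medskip

Every statement below has a dual one, with $\cL$ and $\cM$ exchanged.

\begin{lema}\label{lem:basic}
Let $\cM\cap K(d)=\{0\}$ and $\cL(e-d)=\{0\}$. If $z\in\cL$ and $Q_{d+t}z=\lambda t$ for a point $t\le e-d$, then $\lambda=0$. In particular, if $z\in\cL$, $Q_dz=0$, and a vector $a$ in a matrix block $j$ satisfies $d_jz_ja=0$, then $a^\top z_ja=0$.
\end{lema}

\begin{proof}
By (ii) there is $w\in\cM(d+t)$ with $w\not\perp t$, and $0=\ip zw=\lambda\ip tw$. For the second assertion take the point $t$ with range $\R(a-d_ja)$; if $a=d_ja$ there is nothing to prove.
\end{proof}

We call $d$ a \emph{basis} if $\cM(d)=\cL(e-d)=\{0\}$. If $t\le d_j$ is a point, then $\cL(e-d+t)$ is a \emph{circuit space} of block $j$. If $u\le e_j-d_j$ is a point, then $\cM(d+u)$ is a \emph{cocircuit space} of block $j$. By (ii), the former is not orthogonal to $t$ and the latter is not orthogonal to $u$.

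A \emph{split pencil} is a subspace of a matrix block whose complexification is spanned by $xx^\top$ and $yy^\top$, with $x,y\in\Cx^q$ linearly independent. A two-dimensional subspace $Z^\perp$ of $\Sym^2$ is a split pencil if $\rank Z=2$, and has the form $a\odot\R^2$ if $\rank Z=1$.

\begin{lema}\label{lem:circ}
Let $\cC$ be a circuit space of block $j$ with $\dim\cC\ge2$. Then $\cC\subset\E_j$. If $j$ is a matrix block, then $\cC$ is a split pencil, or $\cC=a\odot W$ for a vector $a$ and a subspace $W$.
\end{lema}

\begin{proof}
Write $\cC=\cL(f)$ with $f=e-d+t$. For all points $v\le f_j$ outside a proper algebraic subset we have $\cL(f-v)=\{0\}$ and $v\not\perp\cC$, since this is true for $v=t$. Put $d'=d-t+v$. By \eqref{eq:pair}, $\cM(d')\perp v$. Hence $\cM\cap K(d')\subset\cM(d-t)=\{0\}$, and Lemma~\ref{lem:basic} applies to $d'$.

Any $z\in\cC\cap v^\perp$ satisfies $Q_{d'}z=0$. By that lemma $z$ is orthogonal to all points below $f_i$, $i\ne j$, so $z\in\E_j$. In a matrix block, if the vector $h$ spans the range of $v$, the form $z_j$ also vanishes on $(z_jh)^\perp$. So $z=a\odot b$ with $a,b$ real.

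The map $z\mapsto z_j$ is injective on $\cC$, and the points $v$ span $\E(f_j)$. Thus the hyperplane $\cC\cap v^\perp$ is a nonconstant rational function of $v$, and takes infinitely many values. The union of these hyperplanes is Zariski dense in $\cC$. Therefore $\cC\subset\E_j$, and all its elements have rank at most two.

The rest is a classical computation. In a matrix block, after a congruence, $\cC$ contains $z^0=a\odot b$, where $a,b$ are the first two coordinate vectors. For $z\in\cC$ put $\alpha=(z_{1k})_{k\geq3}$ and $\beta=(z_{2k})_{k\geq3}$. The minors of $z+\tau z^0$ with rows $1,2,k$ and columns $1,2,l$ vanish for all $\tau$. This gives
\[
z_{kl}=0\quad(k,l\ge3),\qquad \alpha\odot\beta=0,\qquad z_{11}\beta\beta^\top+z_{22}\alpha\alpha^\top=0.
\]
A vector space is not a union of two proper subspaces. So we may assume that $\beta=0$ on $\cC$, and then $z_{22}=0$ on $\cC$ or $\alpha=0$ on $\cC$. In the first case $\cC=a\odot W$. In the second case $\cC\subset\Sym(\R a+\R b)$. This inclusion is proper because $\cL(f-t)=\{0\}$, and the result follows.
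\end{proof}

The flags with prescribed ranks in every block form an irreducible real algebraic manifold. \emph{Generic} will mean outside a proper algebraic subset of it. At a generic flag, the dimensions of the subspaces considered below take their minimal values, and the ranks of the components of their generators take their maximal values.

A \emph{pivot} between blocks $j\ne i$ is a generic flag $e=p+t+u+d$, with points $t\in\E_j$ and $u\in\E_i$, such that both $d+t$ and $d+u$ are bases. The circuit space $\cL(p+t+u)$ is then orthogonal to neither $t$ nor $u$, and the same holds for $\cM(d+t+u)$. By Lemma~\ref{lem:circ} both are lines:
\begin{equation}\label{eq:pivot}
\cL(p+t+u)=\R z,\qquad \cM(d+t+u)=\R w .
\end{equation}

\begin{lema}\label{lem:exist}
Generic bases exist. If a generic circuit space of block $j$ has a nonzero component in a block $i\ne j$, then it is the space $\R z$ of a pivot between $j$ and $i$.
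\end{lema}

\begin{proof}
Let $d$ be generic with $\cM(d)=\{0\}$, and let $\cL(e-d)$ have a nonzero $i$-th component. A generic point $u\le e_i-d_i$ is not orthogonal to $\cL(e-d)$, so $\cM(d+u)\perp u$ by \eqref{eq:pair}. But $u$ is a generic point below the generic idempotent $d_i+u$. Hence $\cM(d+u)$ has zero $i$-th component, and $\cM(d+u)\subset\cM(d)=\{0\}$. Repeating this step from $d=0$, we reach a basis.

For the second assertion write the circuit space as $\cL(e-d)$, where $d+t$ is a basis. It is a line by Lemma~\ref{lem:circ}. Thus $\cL(e-d-u)=\{0\}$, and $d+u$ is a basis by the step above.
\end{proof}

\begin{lema}\label{lem:plane}
Let $d$ be a generic basis with $0\ne d_j\ne e_j$, and let $\cC$ and $\cC^*$ be generic circuit and cocircuit spaces of block $j$.
\begin{itemize}
\item[\rm(a)] In a Lorentz block, the projections of $\cC$ and $\cC^*$ onto $\E_j$ are orthogonal complements, or each of them contains a point.
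\item[\rm(b)] In a matrix block, one of $\cC,\cC^*$ is a split pencil or a line whose $j$-th component has rank one. If one of them is a line whose $j$-th component has rank at least two, the other is a split pencil.
\end{itemize}
\end{lema}

\begin{proof}
Let $p=e-d$, $\cC=\cL(p+t)$, $\cC^*=\cM(d+u)$ and $g=t+u$. The cone $K(g)$ is a Lorentz cone. The subspaces $Q_g\cC$ and $Q_g\cC^*$ are nonzero, and they are orthogonal by \eqref{eq:pair}. If both meet $K(g)\setminus\{0\}$, then each contains a point.

Otherwise, say, $Q_g\cC\cap K(g)=\{0\}$. Let $v\le g$ be a point orthogonal to $\cC$. We have $\cL\cap K(p+t)\subset\cL(p-u)=\{0\}$, so (ii) applies to the flag $(p+t-v)+v+(d-t)$. It gives $w\in\cM(d-t+v)$ with $w\not\perp v$, whence $v\in Q_g\cC^*$. The orthogonal complement of $Q_g\cC$ in $\E(g)$ meets $\ri K(g)$, so it is a line or is spanned by points. In both cases it equals $Q_g\cC^*$.

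This proves (a), where $g=e_j$. In a matrix block, $Q_g$ is the compression to a generic plane, for $\cC$ as well as for $\cC^*$. It sends a split pencil to a split pencil, a space $a\odot W$ with $\dim W\geq2$ to a space $a'\odot\R^2$, and a line with $j$-th component of rank $\rho$ to a line of rank $\min(\rho,2)$. By Lemma~\ref{lem:circ} there are no other possibilities. Now (b) follows from the alternative just proved and the description of the two-dimensional subspaces of $\Sym^2$.
\end{proof}

\begin{lema}\label{lem:var}
Let $d$ be a generic basis, let $j$ be a matrix block with $k=\rank d_j\geq1$, and let $\cC$ be a generic circuit space of $j$.
\begin{itemize}
\item[\rm(a)] Suppose that $\cC$ is a line with $j$-th component $\R xx^\top$. Then $x$ lies in a $k$-dimensional subspace $V\subset\R^q$, depending only on the $d_i$ with $i\ne j$, such that $\Sym(V)$ is contained in the projection of $\cL(e-d+d_j)$ onto $\E_j$.
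\item[\rm(b)] Suppose that $\cC$ is a split pencil. Then $xx^\top\in\cL_\Cx$ for all $x$ in a conjugation invariant set $\cX\subset\Cx^q$, which is either a union of two distinct $k$-dimensional subspaces, or an irreducible quadric cone spanning a $(k+1)$-dimensional subspace.
\end{itemize}
\end{lema}

\begin{proof}
In (b), consider the complex algebraic cone $\{x\,|\,xx^\top\in\cL_\Cx\}$. It meets a generic real subspace of codimension $k-1$, after complexification, in exactly two lines. Real subspaces are Zariski dense in the complex Grassmannian. So the cone has dimension $k$, and its $k$-dimensional part $\cX$ has degree two. The description of $\cX$ is then standard \cite[Lecture~18]{Harris}. In (a), apply the same argument to the projection of $\cL(e-d+d_j)$. The degree is now one.
\end{proof}

\section{The structure of the blocks}\label{sec:nec}

We begin with two facts about ports. In a matrix block let $k=\dim V$. For a generic $k$-dimensional subspace $D$ there is a unique $Z_D\in\Sym(D)$ whose compression to $V$ is $Z$. With respect to $V\oplus V^\perp$,
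\[
Z_D=\begin{pmatrix}Z&ZH^\top\\HZ&HZH^\top\end{pmatrix},
\]
where $D$ is the graph of $H$. Separating the terms that are linear and quadratic in $H$, we obtain the following.
\begin{itemize}
\item[(Z1)] The differences $Z_D-Z_{D'}$ span $\cG^0$.
\item[(Z2)] The common complex zeros of the forms $Z_D$ are the vectors $x\in V_\Cx$ with $x^\top Zx=0$. If $\rank Z\ge2$, these vectors span $V_\Cx$, and the matrices $xx^\top$ span $\cF^0_\Cx$.
\end{itemize}
The last assertion holds because a quadratic form vanishing on a reduced quadric is a multiple of its equation. In a Lorentz block we put $k=2$ and $Z_D=Z$.

\begin{lema}\label{lem:port}
If block $j$ has a compatible port, then there is an integer $k$ with the following properties. Every basis has $\rank d_j\in\{k-1,k\}$. If $z\in\cL$ and $0\ne z_j\in\E(e_j-f)$, with $f$ generic of rank $k-1$, then $z_j\in\cP_j$ and $\nu(z_j)\ne0$. If $w\in\cM$ and $0\ne w_j\in\E(f)$, with $f$ generic of rank $k$, then $w_j\in\cD_j$ and $\nu(w_j)\ne0$.
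\end{lema}

\begin{proof}
The statement is self-dual, so let the port be $(\cF,\cG)$ and take $k$ as above. If $\rank d_j\le k-2$, then $\cF^0\cap\E(e_j-d_j)\neq\{0\}$. If $\rank d_j>k$, then $\Sym(V^\perp)\cap\E(d_j)\neq\{0\}$. This proves the first property. Since $w_j\perp\cF^0$, it is a multiple of $Z_D$, which proves the third.

In a Lorentz block, $z_j$ is a multiple of a generic point. In a matrix block, $z_j\perp\Sym(V^\perp)$ gives $z_j=x\odot y$, where $x$ spans $V\cap\ker f$, so $x^\top Zx\ne0$. Then $z_j\perp V^\perp\odot Zx$ gives $y\in V\cap\ker f$. Thus $z_j$ is a multiple of $xx^\top$.
\end{proof}

\begin{prop}\label{prop:single}
If block $j$ occurs in no pivot, then $\{j\}$ is symmetric or $j$ has a compatible port.
\end{prop}

\begin{proof}
Fix a generic basis $d$, and let $k=\rank d_j$. By Lemma~\ref{lem:exist}, the generic circuit and cocircuit spaces of $j$ lie in $\E_j$, and those of other blocks have zero $j$-th component. If $d_j$ is $0$ or $e_j$, then $\E_j$ is contained in $\cM$ or $\cL$, and (S1) or (S3) holds. Otherwise a Lorentz block satisfies (S3) by Lemma~\ref{lem:plane}(a). For a matrix block, Lemmas~\ref{lem:plane}(b) and~\ref{lem:var} leave three cases, up to duality.

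\emph{Case 1: $\cX$ is an irreducible quadric.} It is defined by a real form $Z$ on a real subspace $V$ of dimension $k+1$. By (Z2), $\cF^0\subset\cL$. A generic cocircuit space lies in $\Sym(D)$, with $D$ generic of dimension $k+1$, and is orthogonal to $\cF^0$. Hence it equals $\R Z_D$. By (Z1) the port $(\cF,\cG)$ is compatible.

\emph{Case 2: $\cX=V_1\cup V_2$.} Here $\Sym(V_1)+\Sym(V_2)\subset\cL_\Cx$. A nonzero element of a generic cocircuit space is a form in $\Sym(D)$, $\dim D=k+1$, that vanishes on $V_1$ and $V_2$. Thus it equals $a_1\odot a_2$, where $a_i$ spans $D_\Cx\cap V_i^\perp$. Every generic pair of lines in $V_1^\perp$ and $V_2^\perp$ arises from some complex $D$. By Zariski density, $V_1^\perp\odot V_2^\perp\subset\cM_\Cx$, which is (S1).

\emph{Case 3: the generic circuit space is a line $\R xx^\top$.} These lines span $\Sym(V)$, so $\Sym(V)\subset\cL$ with $\dim V=k$. We claim that
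\begin{equation}\label{eq:claim}
z\in\cL,\quad a\in V^\perp,\quad h=z_ja,\quad a^\top h\ne0\qquad\Longrightarrow\qquad hh^\top\in\cL .
\end{equation}
Let $D'$ be a generic $(k-1)$-dimensional subspace of $h^\perp$. Let $d'$ be obtained from $d$ by replacing the range of $d_j$ by $D'$, and let $d(v)$ be obtained by replacing it by $D'+\R v$. For generic $v\in\R^q$ the subspace $D'+\R v$ is generic, so $d(v)$ is a basis. Hence $\cC=\cL(e-d')$ is a circuit space. It contains $xx^\top$ for some nonzero $x\in V\cap D'^\perp$.

Now take $v$ generic in $h^\perp$. Since $h\notin V$, we have $(D'+\R v)\cap V^\perp=\{0\}$. Thus $x^\top v\ne0$, and $\Sym(V)$ compresses onto $\Sym(D'+\R v)$. The generic circuit spaces of the other blocks together compress onto $\E(d-d_j)$. Consequently $Q_{d(v)}\cL=\E(d(v))$, that is, $\cM(d(v))=\{0\}$. By subtracting such elements from $z$ we can also arrange that $Q_{d(v)}z=0$, without changing $z_ja=h$. As $a^\top h\ne0$, Lemma~\ref{lem:basic} shows that $\cL(e-d(v))\ne\{0\}$.

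So $\cC$ contains a nonzero $z'$ with $z'_jv=0$. In particular $\dim\cC\ge2$, and Lemma~\ref{lem:circ} applies. We cannot have $\cC=x\odot W$, because $(x\odot y)v=0$ and $x^\top v\neq0$ force $y=0$. So $\cC$ is a split pencil, spanned by $xx^\top$ and some $yy^\top$, and $z'_jv=0$ forces $y\perp v$. This holds for generic $v\in h^\perp$, so $y$ is a multiple of $h$. This proves \eqref{eq:claim}.

For $a\in V^\perp$ let $W(a)=\{z_ja\,|\,z\in\cL\}$. If $a\perp W(a)$ for all $a$, then $\Sym(V^\perp)\subset\cM$, and (S1) holds with $V_1=V_2=V$. Otherwise choose $a$ such that $W=W(a)$ has maximal dimension and $a\not\perp W$. By \eqref{eq:claim}, $\Sym(W)\subset\cL$. For generic $a'\in V^\perp$ this gives $W(a')\supset W$, and so $W(a')=W$. Hence $V^\perp\odot W^\perp\subset\cM$, while $\Sym(V)+\Sym(W)\subset\cL$. This is (S1).
\end{proof}

\begin{prop}\label{prop:pivot}
If there is a pivot between $j$ and $i$, then $j$ has a compatible port or $\{i,j\}$ is symmetric.
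\end{prop}

\begin{proof}
Fix the pivot, let $z,w$ be as in \eqref{eq:pivot} with $\ip wu=-1$, and let $k=\rank(d_j+t)$. In a matrix block, $D$ denotes the range of $d_j+t$. Say that $j$ is \emph{$\cL$-flat} if it is a matrix block with $\rank z_j=1$, or a Lorentz block with $k=2$. Dually, $j$ is \emph{$\cM$-flat} if it is a matrix block with $\rank w_j=1$, or a Lorentz block with $k=1$.

\emph{Step 1: $j$ is $\cL$-flat or $\cM$-flat.} Otherwise $z_j$ and $w_j$ are matrices of rank at least two. Apply Lemmas~\ref{lem:plane}(b) and~\ref{lem:var}(b) at the basis $d+u$. They show that the vectors $x$ with $xx^\top\in\cL_\Cx$ span a space of dimension at least $k$. Dually, at the basis $d+t$, the vectors $a$ with $aa^\top\in\cM_\Cx$ span a space of dimension at least $q-k+1$. These two spaces are orthogonal, a contradiction.

Let $j$ be $\cL$-flat. In a matrix block let $\cF=\Sym(V)$ be given by Lemma~\ref{lem:var}(a) at the basis $d+t$. In a Lorentz block $z_j$ is a multiple of a generic point, and we let $\cF=\E_j$. In both cases there is a linear map
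\[
\Psi:\cF\to\prod_{l\ne j}\E(e_l-d_l),\qquad X+\Psi X\in\cL\quad\forall X\in\cF .
\]
It is unique because $\cL(p+u)=\{0\}$, and it depends only on the $d_l$ with $l\neq j$. We have $z=z_j+\Psi z_j$. Put $Z=\Psi^\top u\in\cF\setminus\{0\}$. From $w\perp X+\Psi X$ we get $w_j=Z_D$. If $j$ is $\cM$-flat, we define the dual map $\Psi'$ in the same way.

\emph{Step 2: if those of $\Psi,\Psi'$ that are defined have rank one, then $j$ has a compatible port.} Let $j$ be $\cL$-flat. Then $\cF^0=\ker\Psi\subset\cL$, which settles the Lorentz case. In a matrix block, by (Z1), it suffices to show that $w-w_j$ does not depend on $D$.

If $\rank Z=1$, then $j$ is also $\cM$-flat. The claim follows from $w-w_j=\Psi'Z_D$, since $\Psi'$ has rank one and $\ip wu=-1$.

Let $\rank Z\ge2$. Take a generic point $u'\le d+u$ in a block $l\ne j$ with $w_l\ne0$. By Lemma~\ref{lem:exist}, $p+t+u'+(d+u-u')$ is a pivot with the same line $\R w$. By Step~1, $j$ is $\cL$-flat for this pivot too. So there are $V'$ and $Z'\in\Sym(V')$, independent of $D$, with $Z_D=-\ip w{u'}Z'_D$. By (Z2), $V'=V$, and hence $Z=-\ip w{u'}Z'$. Thus $\ip w{u'}$ does not depend on $D$, and the claim follows.

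\emph{Step 3.} From now on we assume, by duality, that $j$ is $\cL$-flat and $\rank\Psi\ge2$. In particular $k\geq2$ and $\cF^0\not\subset\cL$. We prove four claims.

(a) \emph{$Z$, and hence $w_j$, has rank one.} Suppose not, and apply Lemma~\ref{lem:plane} at the basis $d+u$. In a Lorentz block the circuit space projects onto $\cF^0$, and so equals $\cF^0$ by Lemma~\ref{lem:circ}. In a matrix block, Lemma~\ref{lem:var}(b) gives a cone $\cX$ of dimension $k-1$ and degree two, on which all the forms $w_j=Z_D$ vanish. So $\cX$ is the quadric in (Z2). In both cases $\cF^0\subset\cL$, a contradiction.

(b) \emph{The line $\R\Psi^\top u$ varies with the point $u\le e_i-d_i$.} Otherwise the $i$-th component of $\Psi$ vanishes on $\cF^0$. For a generic point $t'\le d_j$, the circuit space $\cL(p+t+t')$ of the basis $d+u$ then contains $X+\Psi X$ for all $X\in\cF^0\cap\E(p+t+t')$. These $X$ form a space of dimension at least two, so they lie in $\cL$ by Lemma~\ref{lem:circ}. In a Lorentz block they fill $\cF^0$. In a matrix block they are the matrices $x\odot y$ with $Zx=0$ and $x,y$ in a generic plane of $V$, and these span $\cF^0$ as the plane varies. Again $\cF^0\subset\cL$, a contradiction.

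(c) \emph{$z\in\E_i+\E_j$.} Suppose that $z_l\ne0$ for a third block $l$, and let $u'\le e_l-d_l$ be a generic point. It also forms a pivot with $t$. By (a) and (b), $\Psi^\top u$ and $\Psi^\top u'$ are nonproportional elements of rank one. Hence there is $X\in\cF$ with
\[
Q_{d_j}X=0,\qquad\ip X{\Psi^\top u}=0,\qquad\ip X{\Psi^\top u'}\ne0 .
\]
In a Lorentz block this holds because three distinct points are linearly independent. In a matrix block take $X=x\odot y$, where the generic vector $x$ spans $V\cap\ker d_j$, and $y\in V$ is in the kernel of $\Psi^\top u$ but not in that of $\Psi^\top u'$. Then $Q_{d+u+u'}(X+\Psi X)$ is a nonzero multiple of $u'$. This contradicts Lemma~\ref{lem:basic} at the basis $d+u$.

(d) \emph{$z_i$ and $w_i$ have rank one, and $w\in\E_i+\E_j$.} First, $i$ has no compatible port. Indeed, let $w,w'$ correspond to two generic choices of $u$. If there were such a port, Lemma~\ref{lem:port} would let us rescale $w'$ so that $w_i-w_i'\in\cM$. The remaining part of $w-w'$ would lie in $\cM(d+t)=\{0\}$. So $w_j=w'_j$, contrary to (b).

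Hence the hypothesis of Step~2 fails for block $i$, and (a), applied to $i$ on the appropriate side, shows that $z_i$ and $w_i$ have rank one. If $i$ is a Lorentz block, then $d_i=0$ by (b). Thus $i$ is $\cM$-flat in all cases. Its map $\Psi'$ has rank at least two, because the line $\R w_j$ varies with $u$. The dual of (c) now gives $w\in\E_i+\E_j$.

\emph{Step 4: two matrix blocks.} Let the pivot range over a small ball of generic flags. As $\ip zw=0$, we may assume, exchanging $\cL$ and $\cM$ and changing signs if needed, that
\[
z=(xx^\top,yy^\top),\qquad w=(aa^\top,-bb^\top),
\]
with $x,y,a,b$ analytic in the flag. Take $z$ and $w$ from two independent flags. Then $(a^\top x)^2=(b^\top y)^2$. By analyticity, and after changing the sign of $b$ if necessary, $a^\top x+b^\top y=0$ identically.

The conditions $d_ix=0$, $d_jy=0$ on the flag have codimension $\rank d_i+\rank d_j$. So the pairs of lines $(\R x,\R y)$ form a set of at least this dimension, and the multiples of the vectors $(x,y)$ form a set of dimension at least $\rank d_i+\rank d_j+1$. Similarly, the multiples of the $(a,b)$ form a set of dimension at least $\rank p_i+\rank p_j+1$. The two numbers add up to $q_i+q_j$. The spans of the two sets are therefore orthogonal complements $G$ and $G^\perp$, and each set is Zariski dense in its span. This gives (S2).

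\emph{Step 5: one of the blocks is a Lorentz block.} By Step~3, the map $\Psi:\cF\to\E(e_i-d_i)$ and its adjoint send points to elements of rank at most one. Let $\Phi$ be one of these two maps whose domain is a Lorentz block. Choose points $v,v'$ with linearly independent images. Then $\Phi(v+v')$ has a support $g$ of rank two. Every point occurs in a representation of $v+v'$ as a positive combination of two points, so its image lies in $\E(g)$.

The determinant of $\E(g)$, composed with $\Phi$, is a nonzero quadratic form that vanishes at all points. It is therefore a nonzero multiple of the Lorentz form, and $\Phi$ is injective. Hence $\dim\E(g)\ge4$, the other block is also a Lorentz block, and the same argument applies to $\Phi^\top$. So $\Psi$ or $-\Psi$ is an isomorphism of the two cones. The elements $z$ and $w$ span the graphs of $\Psi$ and $-\Psi^\top$, which gives (S4).
\end{proof}

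\begin{proof}[Proof of {\rm(ii)}$\Rightarrow${\rm(iii)} in Theorem~\ref{thm:main}]
If $\{i,j\}$ is symmetric, then $\rank d_i+\rank d_j$ is the same for all bases. Indeed, for (S2) the range of $(d_i,d_j)$ meets $G^\perp$ trivially and its kernel meets $G$ trivially, so the sum is $\dim G$. For (S4) it is two. Hence any pivot that involves $i$ or $j$ is a pivot between $i$ and $j$.

Set aside the symmetric pairs joined by a pivot, and the symmetric single blocks that occur in no pivot. These sets are disjoint, and no pivot joins them to the set $I$ of remaining blocks. By Propositions~\ref{prop:single} and~\ref{prop:pivot}, every $j\in I$ has a compatible port.

Fix a generic basis $d$. Call $j\in I$ \emph{high} if $\rank d_j$ is the number $k$ of Lemma~\ref{lem:port}, and \emph{low} otherwise. For a high block $j$ take a nonzero element $z$ of a generic circuit space of $j$. Any other block in which $z$ is nonzero gains rank in a pivot with $j$, so it is a low block of $I$. By Lemma~\ref{lem:port}, $z\in\prod_{l\in I}\cP_l$ and $\nu(z_j)\ne0$. The vectors $\nu(z)$, one for each high block, are therefore linearly independent. Let $\Lambda$ be their span.

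Dually, the low blocks give elements $w\in\cM\cap\prod_{l\in I}\cD_l$ with linearly independent values. Since $\ip zw=\nu(z)^\top\nu(w)$, these values lie in $\Lambda^\perp$, and they span it by a dimension count. As the ports are compatible, $I$ is polyhedral.
\end{proof}

\section{Bounded problems and problems without Slater points}\label{sec:var}

The classification is simpler when $\cL\cap K=\{0\}$, that is, when the sets of feasible slacks are bounded. We call $A$ \emph{reduced} if no $A^j$ takes its values in the span of a proper face of $K_j$, and $\cL$ is not a product along a nontrivial partition of $J$.

\begin{cor}\label{cor:bounded}
Let $A$ be reduced with $\cL\cap K=\{0\}$. Then $A$ has the Goldman--Tucker property if and only if one of the following holds.
\begin{itemize}
\item[\rm(a)] For every $j$, either $A^j$ has rank one or $\cL$ contains a hyperplane of $\E_j$.
\item[\rm(b)] $\cL=\{z\,|\,\sigma z=-z\}$ for a linear involution $\sigma$ with $\sigma K=K$.
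\end{itemize}
\end{cor}

\begin{proof}
Condition (a) says that $J$ is polyhedral, with $\cF=\E_j$ in every port. In (b), $\sigma$ permutes the blocks, so $J$ is a single orbit. Isomorphisms of matrix blocks are congruences, and those of Lorentz blocks preserve the Lorentz form up to a factor \cite{FK}. An orbit of length two thus gives (S2) or (S4), and a single Lorentz block satisfies (S3). For a single matrix block, $\sigma z=UzU^\top$ with $U^2=\pm\mathrm{Id}$, and the eigenspaces of $U$ give (S1). This proves sufficiency.

Conversely, assume (iii), and consider a port in a matrix block. If $\cP_j=\cG$, then $\Sym(V^\perp)\subset\cL$ forces $V=\R^q$. If $\cP_j=\cF$, then $Z$ is definite on $V$. Hence $V^\perp\odot\R^q\subset\cM$, and $V=\R^q$ because $A$ is reduced. So (a) holds if there are no symmetric sets. Otherwise we go through the four kinds.

For (S1) with real subspaces, $\cL$ must be the side that contains $V_1\odot V_2$, and $V_1\cap V_2=\{0\}$. The second inclusion in (S1) then confines $\im A^j$ to $V_1\odot V_2$, so $V_1$ and $V_2$ are complementary. With conjugate subspaces, $\cL_\Cx$ must be the side that contains $\Sym(W)+\Sym(\overline W)$, where $W=V_1^\perp$, and $W\oplus\overline W=\Cx^q$ for the same reasons. Take $\sigma z=UzU^\top$, with $U=\pm1$ on $V_1,V_2$ in the first case and $U=\pm\sqrt{-1}$ on $W,\overline W$ in the second.

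For (S2), $\cL$ must be the side that contains the pairs $(aa^\top,-bb^\top)$. Then $G^\perp$ has no nonzero vector $(a,0)$ or $(0,b)$. It projects onto both factors, since $A$ is reduced. So it is the graph of an invertible matrix, and $\sigma$ exchanges the blocks by the corresponding congruence. Kind (S4) is similar. For (S3), the Lorentz form is definite on $\cL\cap\E_j$, and $\sigma$ is the associated Lorentz reflection. In each case $\cL$ splits along the symmetric set, which must therefore be $J$.
\end{proof}

For one matrix block, Corollary~\ref{cor:bounded} is the list given in the introduction.

\begin{ej}\rm
Let $q\ge2$. Minimizing a linear function of $X\in\Sym^q$ subject to $X\succeq b^j$, $j=1,\dots,r$, has the Goldman--Tucker property exactly when $r\le2$. For $r\ge3$ this follows from Corollary~\ref{cor:bounded}, applied to $\cM$. Similarly, the constraints $b^1\preceq X\preceq b^2$ lose the property when the trace of $X$ is also prescribed.
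\end{ej}

We end with the setting of \cite{RR}, where only strong duality is assumed.

\begin{teo}\label{thm:strong}
We have $T=\emptyset$ for all $(b,c)$ satisfying strong duality if and only if {\rm(iii)} holds with a semidefinite $Z$ in every port.
\end{teo}

\begin{proof}
Sufficiency is in Proposition~\ref{prop:suff}. For necessity, choose a decomposition as in (iii) with the smallest polyhedral set $I$. Suppose that the element $Z$ of some $j\in I$ is indefinite, and by duality that $\cP_j=\cG$. We will find a flag $e=p+t+d$ with $t$ a point, and $z\in\cL$, $w\in\cM$ such that $Q_{d+t}z$ and $Q_{p+t}w$ are nonzero multiples of $t$. Then $t$ is orthogonal to $\cM(d+t)$ and to $\cL(p+t)$. As in Section~\ref{sec:main}, the data $b=-p$, $c=A^\top d$ then satisfy strong duality with $T\ne\emptyset$.

There are a point $v\in\cF^0$ and an element $Y\in\cF$ with $Q_{e_j-v}Y=0$ and $\nu(Y)=1$. In a matrix block take $v=aa^\top$ with $a\in V$, $a^\top Za=0$, $Za\ne0$, and let $Y$ be a multiple of $a\odot Za$. In a Lorentz block any point $v\perp Z$ will do.

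Let $\delta\in\R^I$ be the $j$-th unit vector. If $\delta\in\Lambda^\perp$, or if $\delta\in\Lambda$ and $\rank Z=2$, then $\{j\}$ is symmetric and can be removed from $I$. In a matrix block this is seen by taking $V_1=V_2=V^\perp$ in the first case, and $V_l=V^\perp+\R a_l$ with $Z=a_1\odot a_2$ in the second. So these cases do not occur.

Let $\delta\in\Lambda$ and $\rank Z\ge3$. The form $Z$ does not vanish on $V\cap(Za)^\perp$, so there is a unit vector $h\in V$, orthogonal to $a$ and $Za$, with $h^\top Zh\ne0$. Take $d=v$, $t=hh^\top$, $z=Z$ and $w=t-\nu(t)Y$.

Finally, let $\delta\notin\Lambda\cup\Lambda^\perp$. Choose $\lambda\in\Lambda$ of minimal support with $\lambda_j\ne0$. Its support contains some $i\ne j$, and by minimality there is $\mu\in\Lambda^\perp$ whose support meets that of $\lambda$ exactly in $\{i,j\}$. We lift $\lambda$ and $\mu$ to $z$ and $w$ as follows.
\begin{itemize}
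\item In block $j$ take $z_j=\lambda_jZ$, $w_j=\mu_jY$ and $d_j=v$.
\item In block $i$, with port data $\cF=\E(f)$ and $Z_i$, pick a point $t\le f$ of nonzero value. If $\cP_i=\cF$, take $z_i\in\R t$, $w_i\in\R Z_i$ and $d_i=f-t$. Otherwise take $z_i\in\R Z_i$, $w_i\in\R t$ and $p_i=f-t$.
\item In any other block $l$, take $z_l=0$ and $d_l=e_l$ if $l$ is in the support of $\mu$. Otherwise take $w_l=0$ and $d_l=0$.
\end{itemize}
These choices have the required properties.
\end{proof}

\section{Conclusions}

For products of half-lines, Lorentz cones and real semidefinite cones, Theorems~\ref{thm:main} and~\ref{thm:strong} determine when the set $T$ of the complementarity partition can be ruled out from the constraint matrix alone. Beyond linear programming, in the wide sense of Definition~\ref{def:poly}, the only source of such matrices is the symmetry described in Definition~\ref{def:sym}, and it never involves more than two blocks at a time. For every other model, a proof of strict complementarity must use information about $b$ or $c$ other than strict feasibility.

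We leave two questions open. Our proof relies on the factorization of quadratic forms of rank two, and does not cover complex Hermitian blocks or the remaining symmetric cones. We also let both $b$ and $c$ vary. It would be valuable to describe the pairs $(A,b)$ for which $T$ is empty for every objective.

\end{document}
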